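\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\id}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\met}{\mathsf{m}}

\begin{document}
\title{On the Maximal Code Size of Gaussian Channels with an Energy Constraint: A Dimension-Free Third-Order Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear Gaussian channels without feedback under one energy constraint on each codeword. The channel may have finitely many modes with arbitrary gains, or infinitely many with gains tending to zero. For every such channel and every error probability $\varepsilon$, average or maximal, we prove that the logarithm of the maximal code size is $C-\sqrt V\,\Q^{-1}(\varepsilon)+\frac12\log W$, up to an absolute constant times $1+\Q^{-1}(\varepsilon)^2$. The capacity $C$ and the dispersion $V$ are functions of the canonical correlations between the water-filling input and its output. The explicit quantity $W$ also depends on modes that water-filling leaves unused. Consequently, the distribution of the Gaussian information density does not in general determine the third-order term. We further obtain the largest mutual information of an input confined to an ellipsoid up to an absolute additive constant. For time-limited signals sent through an ideal low-pass filter, we compute the coefficient of the logarithmic term. It depends on the signal-to-noise ratio and is unbounded.
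\end{abstract}

\section{Introduction and Main Results}

Suppose that the joint distribution of two random variables $\xi$ and $\eta$ has a density with respect to the product of its marginals. The logarithm of this density at the point $(\xi,\eta)$ is the information density $\id(\xi;\eta)$. Its mean is the mutual information $I(\xi;\eta)$, and its fluctuations limit how closely a code of finite length can approach capacity. For jointly Gaussian vectors its distribution depends only on the canonical correlations $\varrho_1\ge\varrho_2\ge\dots$ (Pinsker \cite{Pinsker}). Huffmann and Mittelbach \cite{HM} computed this distribution and examined when it is nearly Gaussian, also for a continuous-time example. Their motivation was finite blocklength coding. Here we address the underlying coding questions. How many messages can a general Gaussian channel carry at a given error probability, and do the canonical correlations determine this number?

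We consider the channel
\begin{equation}\label{eq:channel}
\eta_k=\sqrt{\lambda_k}\,u_k+\zeta_k,\qquad \sum_k u_k^2\le\cE,
\end{equation}
where $\cE>0$ and the $\zeta_k$ are independent standard Gaussian variables. The gains $\lambda_1\ge\lambda_2\ge\dots>0$ form a finite sequence or tend to zero. A vector channel with matrix $H$ and nonsingular noise covariance $\Sigma$ has this form, with the positive eigenvalues of $H^{\mathrm T}\Sigma^{-1}H$ as gains. So do the usual waveform channels with time-limited inputs \cite[Ch.~8]{Gallager}. The model describes the entire transmission, so there is no separate blocklength.

Let $M^*(\varepsilon)$ be the largest size of a code whose codewords all satisfy the constraint in \eqref{eq:channel} and whose average error probability is at most $\varepsilon$. There is no feedback. Let $M^*_{\max}(\varepsilon)$ be the corresponding size for the maximal error probability. Logarithms are natural, and $\Q$ is the standard Gaussian tail function.

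The water level $\theta$ solves $\sum_k(\theta-1/\lambda_k)_+=\cE$. Put
\[
a_k=\frac1{\theta\lambda_k},\qquad b_k=\min\{a_k,1\},\qquad \varrho_k=\sqrt{1-b_k}.
\]
The positive $\varrho_k$ are the canonical correlations of the Gaussian water-filling input and its output. Define
\begin{equation}\label{eq:CSV}
C=\frac12\sum_k\log\frac1{1-\varrho_k^2},\qquad
S=\sum_k\varrho_k^2,\qquad
V=\sum_k\Big(\varrho_k^2-\frac{\varrho_k^4}2\Big).
\end{equation}
Thus $C$ and $S$ are the mean and the variance of the information density studied in \cite{HM}, and $S/2\le V\le S$. We need one further quantity:
\begin{equation}\label{eq:W}
W=\max\big\{w\in[1,1+S]:\ w\le 1+N(w)\big\},\qquad
N(w)=\sum_{k:\ a_k\le 1+w^{-1/2}}b_k.
\end{equation}
The maximum exists because $N$ is nonincreasing and left-continuous. In $N(w)$, a used mode counts with weight $1-\varrho_k^2$. An unused mode counts with weight one if it is close enough to the water level.

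\subsection{Main theorems}

\begin{theorem}[Maximal code size]\label{thm:main}
There is an absolute constant $c$ such that, for every channel \eqref{eq:channel} and every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:main}
\Big|\log M^*(\varepsilon)-\Big(C-\sqrt V\,\Q^{-1}(\varepsilon)+\frac12\log W\Big)\Big|
\le c\,\big(1+\Q^{-1}(\varepsilon)^2\big).
\end{equation}
The same inequality holds for $M^*_{\max}(\varepsilon)$.
\end{theorem}

For fixed $\varepsilon$, this determines the code size up to a factor that does not depend on the dimension, the gains or the energy.

The closest earlier results concern $n$ uses of a fixed channel, with remainders that depend on that channel. For white noise, whose study goes back to Shannon \cite{Shannon}, the third-order term is $\frac12\log n$. The converse is due to Polyanskiy, Poor and Verd\'u \cite{PPV}. Achievability is due to Tan and Tomamichel \cite{TT}, who also sketch it for a fixed number of parallel channels. The dispersion of parallel channels and of channels with colored noise was found in \cite{PPV09}. For white noise with fixed signal-to-noise ratio, more is known than \eqref{eq:main} gives. Yavas, Kostina and Effros \cite{YKE} bound the constant term from both sides, and their gap was reduced in \cite{Gap}. White noise of unlimited bandwidth was studied in \cite{PPV11}, and Mulgund \cite{Mulgund} solved that case exactly. We know of no earlier third-order formula that is uniform over all gains and energies.

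The next theorem explains the role of $W$. Let $C_{\mathrm{peak}}$ be the supremum of the mutual information across \eqref{eq:channel} over all random inputs that satisfy the constraint almost surely.

\begin{theorem}[Capacity of an ellipsoid]\label{thm:peak}
There is an absolute constant $c$ such that, for every channel \eqref{eq:channel},
\[
\Big|C_{\mathrm{peak}}-C+\frac12\log\frac{1+S}{W}\Big|\le c .
\]
\end{theorem}

Hence \eqref{eq:main} also holds with $C_{\mathrm{peak}}$ in place of $C$ and $1+V$ in place of $W$. The quantity $C_{\mathrm{peak}}$ is the capacity of a multiple-antenna channel with a bound on the Euclidean norm of the input; see Dytso et al.\ \cite{Dytso} for earlier bounds. It is also the minimax redundancy of a Gaussian location model over an ellipsoid, a problem treated up to constant factors by Mourtada \cite{Mourtada}.

Our third result concerns the ideal band-limited channel in the formulation of Gallager \cite[Ch.~8]{Gallager}. The input is supported in $[0,T_0]$ and passes through an ideal filter with passband $[-B,B]$. The output is observed on the whole line in white noise of unit two-sided spectral density. Put $n=2BT_0$ and $\cE=nP$.

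\begin{theorem}[Ideal band-limited channel]\label{thm:band}
For this channel, with $P>0$ and $\varepsilon\in(0,1)$ fixed and $n\to\infty$,
\[
\log M^*(\varepsilon)=\frac n2\log(1+P)-\sqrt{\frac{nP(P+2)}{2(1+P)^2}}\,\Q^{-1}(\varepsilon)
+\Big(\frac12+\chi(P)\Big)\log n+o(\log n),
\]
where
\[
\chi(P)=\frac1{2\pi^2}\int_0^P\Big(\frac1{1+s}-\frac1{1+P}\Big)\log s\,\mathrm ds .
\]
\end{theorem}

Replacing this channel by $2BT_0$ independent samples is therefore correct to second order, but in general not to third order.

\subsection{Special cases}

\begin{corollary}[Bounded or equal canonical correlations]\label{cor:special}
(i) If $\varrho_1^2\le1-\delta$ with $\delta>0$, then $\delta(1+S)\le W\le1+S$. Thus \eqref{eq:main} holds with $1+S$ in place of $W$ and an additional error of at most $\frac12\log(1/\delta)$.

(ii) For $n$ modes of gain one and $\cE=nP$, the inequality \eqref{eq:main} holds uniformly in $n$ and $P$ with
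\[
C=\frac n2\log(1+P),\qquad V=\frac{nP(P+2)}{2(1+P)^2},\qquad W=1+\frac{n\min\{1,P\}}{1+P}.
\]
\end{corollary}

In case (i) every used mode has $b_k\ge\delta\ge\delta\varrho_k^2$, so $w=1+\delta S$ is admissible in \eqref{eq:W}. In case (ii) we have $N(w)=n/(1+P)$ and $S=nP/(1+P)$.

Without a bound on $\varrho_1$, the canonical correlations do not suffice.

\begin{corollary}[Effect of unused modes]\label{cor:unused}
For every $n\ge2$ there are two channels \eqref{eq:channel} with the same positive canonical correlations whose maximal code sizes, at any fixed $\varepsilon$, have a ratio of order $\sqrt n$.
\end{corollary}

Indeed, take $n$ modes of gain $n$, a further $m$ modes of gain one, and $\cE=n-1$. Then $\theta=1$, so water-filling does not use the last $m$ modes. The distribution of the information density does not depend on $m$, but $W=\min\{n,m+2\}$. Now compare $m=0$ with $m=n$.

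Section~\ref{sec:prelim} collects estimates for Gaussian quadratic forms, and Section~\ref{sec:proofs} uses them to prove the theorems. Examples follow in Section~\ref{sec:examples} and a summary in Section~\ref{sec:summary}.

\section{Preliminaries}\label{sec:prelim}

Except in Section~\ref{sec:band}, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute. So are the positive constants $c,c_1,\dots$, which may change from one argument to the next. For $z\in\R$ we write $L=1+z^2$. The standard Gaussian density $\varphi$ satisfies
\begin{equation}\label{eq:phi}
\Q(|z|)\ge\varphi(|z|+1)\ge e^{-2L}.
\end{equation}

\subsection{Information Density for a Fixed Input}

It suffices to prove Theorems~\ref{thm:main} and~\ref{thm:peak} for finitely many modes. The quantities $C,S,V,W$ depend only on the finitely many modes with $a_k\le2$, so the lower bounds carry over at once. For the upper bounds, keep the first $n$ outputs and let $n\to\infty$. The optimal average error probability of a fixed code converges by martingale convergence, and the mutual information of a fixed input converges as well. Finally, the bound \eqref{eq:main} is continuous in $\varepsilon$.

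With $x_k=\sqrt{\lambda_k}\,u_k$ and $S=\cE/\theta$, the channel becomes
\begin{equation}\label{eq:norm}
\eta=x+\zeta,\qquad \sum_k a_kx_k^2\le S .
\end{equation}
For any vector $b'$ with entries in $(0,1]$, let $\nu_{b'}$ be the centered Gaussian product measure with variances $1/b_k'$. Let $\id_{b'}(x;y)$ be the logarithm of the density of $x+\zeta$ with respect to $\nu_{b'}$ at $y$. With $p_k=1-b_k'$ we have
\begin{align}
\id_{b'}(x;y)&=\frac12\sum_k\big(b_k'y_k^2-(y_k-x_k)^2-\log b_k'\big),\label{eq:idy}\\
\id_{b'}(x;x+\zeta)&=\frac12\sum_k\big(b_k'x_k^2-p_k-\log b_k'\big)
+\sum_k\Big(b_k'x_k\zeta_k-\frac{p_k}2(\zeta_k^2-1)\Big).\label{eq:idx}
\end{align}

We also use weighted output energies $T(y)=\sum_kw_k(b_ky_k^2-1)$ with weights $w_k\in[0,1]$. Under $\nu_b$ such a statistic has mean zero and variance $2\sum_kw_k^2$. For the input $x$,
\begin{equation}\label{eq:T}
T(x+\zeta)=\sum_kw_k(b_kx_k^2-\varrho_k^2)+\sum_kw_kb_k\big(2x_k\zeta_k+\zeta_k^2-1\big).
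\end{equation}

\subsection{Gaussian Quadratic Forms}

By a \emph{form} we mean a random variable
\[
F=\sum_k\big(l_k\zeta_k+q_k(\zeta_k^2-1)\big),\qquad l_k\in\R,\quad |q_k|\le2,
\]
in finitely many independent standard Gaussian variables. Its variance is $v=\sum_k(l_k^2+2q_k^2)$. The last sums in \eqref{eq:idx} and \eqref{eq:T} are forms. The cumulant generating function
\[
K(s)=\sum_k\Big(\frac{s^2l_k^2}{2(1-2sq_k)}-\frac12\log(1-2sq_k)-sq_k\Big)
\]
is analytic for complex $|s|\le1/8$. On this disc,
\begin{equation}\label{eq:K}
|K'''(s)|=\Big|\sum_k\Big(\frac{6q_kl_k^2}{(1-2sq_k)^4}+\frac{8q_k^3}{(1-2sq_k)^3}\Big)\Big|\lesssim v,
\qquad |K(s)|\lesssim v|s|^2 .
\end{equation}

The first lemma follows from Cram\'er's classical method \cite[Ch.~VIII]{Petrov}. We give the proof because uniformity is essential.

\begin{lemma}[Quantiles and short intervals]\label{lem:quant}
There are absolute constants $c,\ell>0$ and $\kappa_0\in(0,1]$ such that every form $F$ of variance $v$ satisfies:

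(i) $\Pb(F>z\sqrt v+cL)\le\Q(z)$ for all $z\in\R$;

(ii) $\Pb(-j-\ell\le F\le-j)\gtrsim(1+v)^{-1/2}$ for all integers $0\le j\le\kappa_0\sqrt v$.
\end{lemma}

\begin{proof}
We may assume $v>0$. Fix a small $\tau_0>0$, and for $|\tau|\le\tau_0$ let $\Pb_\tau$ have density $e^{\tau F-K(\tau)}$. Under $\Pb_\tau$, the variable $F$ has mean $K'(\tau)$ and variance $v_\tau=v(1+O(|\tau|))\in[v/2,2v]$. By \eqref{eq:K}, the characteristic function of $F-K'(\tau)$ differs from $e^{-v_\tau s^2/2}$ by $O(v|s|^3e^{-vs^2/8})$ for $|s|\le\tau_0$. Esseen's smoothing inequality \cite[Ch.~V]{Petrov} gives
\begin{equation}\label{eq:BE}
\sup_s\big|\Pb_\tau\big(F-K'(\tau)>s\sqrt{v_\tau}\big)-\Q(s)\big|\le c_0v^{-1/2}.
\end{equation}

(i) Let $0\le\tau\le\tau_1$ and $v\ge v_0$, where $\tau_1\le\tau_0$ is small and $v_0$ is large. Put $t=K'(\tau)$ and $y=\tau\sqrt{v_\tau}$, so that $(1+y)/\sqrt v$ is small. Integrating $e^{-\tau(F-t)}1\{F>t\}$ under $\Pb_\tau$ and using \eqref{eq:BE}, we get
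\[
\Pb(F>t)=e^{K(\tau)-\tau t}\big(e^{y^2/2}\Q(y)+O(v^{-1/2})\big)
=\Q(y)\exp\big(O((1+y)^3v^{-1/2})\big).
\]
Here we used $K(\tau)-\tau t=-y^2/2+O(v\tau^3)$ and $e^{y^2/2}\Q(y)\gtrsim1/(1+y)$. Within distance $(1+y)/2$ of $y$ we have $-(\log\Q)'\gtrsim1+y$. Moreover, $y=t/\sqrt v+O(t^2v^{-3/2})$. Hence
\begin{equation}\label{eq:cramer}
\Big|\Q^{-1}\big(\Pb(F>t)\big)-\frac t{\sqrt v}\Big|\le c_1\frac{1+t^2/v}{\sqrt v}
\end{equation}
for $0\le t\le\tau_1v/2$. Applying this to $-F$ extends it to $|t|\le\tau_1v/2$.

Suppose that $L\le\delta v$ with a small absolute $\delta$. Then $v\ge v_0$, and $t=z\sqrt v+5c_1L$ satisfies $|t|\le2\sqrt{Lv}\le\tau_1v/2$. Since $1+t^2/v\le5L$, the claim follows from \eqref{eq:cramer}. If $L>\delta v$, then $v$ and $|z|\sqrt v$ are $O(L)$. In that case the claim follows from $\Pb(F>t)\le e^{K(1/8)-t/8}$, \eqref{eq:K} and \eqref{eq:phi}.

(ii) Put $\ell_0=\max\{1,3c_0/\varphi(2)\}$ and $\kappa_0=1/\ell_0$. If $v\ge\ell_0^2$, then $[-j-\ell_0,-j]\subset[-2\sqrt v,0]$. By \eqref{eq:BE} with $\tau=0$, this interval has probability at least $c_0v^{-1/2}$. If $v<\ell_0^2$, then $j=0$. The fourth cumulant of $F$ is $48\sum_kq_k^2(l_k^2+q_k^2)\le12v^2$, so $\E F^4\le15v^2$. H\"older's inequality gives
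\[
\sqrt{v/15}\le\E|F|=2\,\E F_-\le2\sqrt{v\,\Pb(F\le0)},
\]
that is, $\Pb(F\le0)\ge1/60$. For $\ell=11\ell_0$, Chebyshev's inequality gives $\Pb(F<-\ell)\le1/121$.
\end{proof}

For a locally Lipschitz function $h$ of the Gaussian variables, put $\|h\|_{1,p}=(\E|h|^p+\E|\nabla h|^p)^{1/p}$. The next lemma uses Gaussian integration by parts in the manner of \cite{NP}. It allows $h$ and $F$ to be dependent.

\begin{lemma}[Weighted anti-concentration]\label{lem:anti}
For every form $F$ of variance $v$, every $h\ge0$ and every interval $\cI$ of length one,
\[
\E\big[h\,1\{F\in\cI\}\big]\lesssim\frac{\|h\|_{1,2}}{\sqrt{1+v}} .
\]
\end{lemma}

\begin{proof}
The case $v\le1$ is trivial. Let $\psi_k=l_k+q_k\zeta_k$. Then $F=\sum_k(\zeta_k\psi_k-\partial_k\psi_k)$ and $\E|\psi|^2\le v$. The variable
\[
\Gamma=\langle\psi,\nabla F\rangle=v+\sum_k\big(3l_kq_k\zeta_k+2q_k^2(\zeta_k^2-1)\big)
\]
has variance $O(v)$. Let $f(t)\in[0,1]$ be the length of $\cI\cap(-\infty,t]$. Integration by parts gives
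\[
\E\big[h\Gamma\,1\{F\in\cI\}\big]=\E[Fhf(F)]-\E[f(F)\langle\psi,\nabla h\rangle]\le2\sqrt v\,\|h\|_{1,2}.
\]
Replacing $\Gamma$ by $v$ changes the left side by at most $\E[h|\Gamma-v|]\lesssim\sqrt v\,\|h\|_{1,2}$. Now divide by $v$.
\end{proof}

\begin{lemma}[Perturbed tails]\label{lem:pert}
Let $F$ be a form of variance $v$, and let $h\ge0$ satisfy $\|h\|_{1,2}\le e^\Lambda$. If $z\in\R$ and $t\ge z\sqrt v+\Lambda+cL$, then
\[
\E\min\{1,he^{F-t}\}\le\Q(z)-\frac{e^{-3L}}{\sqrt{1+v}} .
\]
\end{lemma}

\begin{proof}
Let $\delta=(1+v)^{-1/2}$. By Lemma~\ref{lem:quant}(i) at $z+\delta$ and by \eqref{eq:phi}, there is $t_0=z\sqrt v+O(L)$ with $\Pb(F>t_0)\le\Q(z)-\delta e^{-2L}$. Split $(-\infty,t_0]$ into unit intervals. Lemma~\ref{lem:anti} gives $\E[he^{F-t}1\{F\le t_0\}]\lesssim\delta e^{\Lambda+t_0-t}$. For large $c$ this contribution is at most $\frac12\delta e^{-2L}$.
\end{proof}

\begin{lemma}[Exponential weights]\label{lem:exp}
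Let $F_1,F_2,F_3$ be forms in the same variables, with variances $v_1,v_2,v_3$. Let $0\le\beta_i\le\beta_0=1/192$. Then $h=\exp(\sum_i\beta_i|F_i|)$ satisfies
\[
\log\|h\|_{1,p}\lesssim1+\sum_i\beta_i^2v_i\qquad\text{for }p=2,4 .
\]
\end{lemma}

\begin{proof}
By H\"older's inequality and \eqref{eq:K},
\[
\E h^8\le\prod_i\big(\E e^{24\beta_i|F_i|}\big)^{1/3}\le2\exp\Big(c\sum_i\beta_i^2v_i\Big).
\]
Further, $|\nabla h|\le h\sum_i\beta_i|\nabla F_i|$, and Minkowski's inequality gives $(\E|\nabla F_i|^8)^{1/4}\lesssim v_i$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

Throughout, $z=\Q^{-1}(\varepsilon)$ and $R(z)=C-z\sqrt V+\frac12\log W$.

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}\label{sec:converse}

Consider a code for \eqref{eq:norm} with $M$ codewords and average error probability at most $\varepsilon$. Let $g$ be a real function of the output and let $t\in\R$. Splitting each decoding set according to whether $\id_b-g$ exceeds $t$ gives
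\begin{equation}\label{eq:meta}
1-\varepsilon\le\max_x\Pb\big(\id_b(x;x+\zeta)-g(x+\zeta)>t\big)+\frac{e^t}M\int e^g\,\mathrm d\nu_b ,
\end{equation}
where $x$ runs through the codewords. This is a standard form of the meta-converse \cite{PPV}. As Tomamichel and Tan \cite{TT13} do for discrete channels, we modify the capacity-achieving output distribution so as to penalize atypical codewords.

\emph{Step 1: Choice of $g$.} Let $\cA=\{k:a_k\le1+(2W)^{-1/2}\}$. Let $T_1,T_2,T_3$ be the weighted output energies with weights
\[
1\{k\in\cA\},\qquad \varrho_k^2,\qquad b_k1\{k\in\cA\},
\]
respectively. Let $\kappa\le\beta_0$ be an absolute constant, to be fixed in Step 2. Put
\[
\alpha=\min\Big\{\kappa,\frac{|z|}{\sqrt V}\Big\},\qquad
\beta=\begin{cases}\kappa/\sqrt{2W}&\text{if }2W<1+S,\\0&\text{otherwise,}\end{cases}
\qquad g=\alpha|T_2|+\beta|T_3|-\beta|T_1| .
\]
We have $\alpha^2S\le2z^2$. If $\beta>0$, the maximality of $W$ gives
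\begin{equation}\label{eq:A}
\sum_{k\in\cA}b_k=N(2W)<2W .
\end{equation}
We claim that
\begin{equation}\label{eq:mass}
\int e^g\,\mathrm d\nu_b\le e^{O(L)}\sqrt{\frac W{1+S}} .
\end{equation}
Under $\nu_b$, the $T_i$ are forms in the variables $\sqrt{b_k}\,y_k$. By Lemma~\ref{lem:exp} and \eqref{eq:A}, the weight $h_0=\exp(\alpha|T_2|+\beta|T_3|)$ satisfies $\|h_0\|_{1,2}\le e^{O(L)}$. This proves \eqref{eq:mass} when $\beta=0$. Suppose $\beta>0$. Since $\cA$ contains all used modes, $T_1$ has variance $2|\cA|\ge2S$. Apply Lemma~\ref{lem:anti} to $T_1$ and $h_0$ on consecutive unit intervals and sum the geometric series. This gives $\int e^g\,\mathrm d\nu_b\lesssim\beta^{-1}\|h_0\|_{1,2}(1+S)^{-1/2}$, and \eqref{eq:mass} follows.

\emph{Step 2: A fixed codeword.} Let $x$ satisfy the constraint in \eqref{eq:norm}. Write $\mu_i=\E T_i(x+\zeta)$ and
\[
d=S-\sum_kb_kx_k^2\ge\sum_k(a_k-b_k)x_k^2\ge0 .
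\]
By \eqref{eq:idx}, $\id_b(x;x+\zeta)=C-d/2+F$, where $F$ is a form of variance
\[
v=\sum_k\big(b_k^2x_k^2+\tfrac12\varrho_k^4\big)=V-d-\mu_2,\qquad v\le\tfrac32S .
\]
It follows that
\begin{equation}\label{eq:disp}
|z|\,\big|\sqrt v-\sqrt V\big|\le\alpha(d+|\mu_2|)+O(L).
\end{equation}
If $\alpha=|z|/\sqrt V$, this holds because $|\sqrt v-\sqrt V|\le|v-V|/\sqrt V$. Otherwise $\sqrt V\le|z|/\kappa$, and the left side is $O(L)$.

For $k\notin\cA$ we have $b_k=1$ and $a_k-b_k>(2W)^{-1/2}$. Therefore
\[
|\mu_1|=d+\sum_{k\notin\cA}x_k^2\le\big(1+\sqrt{2W}\big)d,\qquad \beta|\mu_1|\le2\kappa d\le d/4 .
\]
Let $h=\exp(\beta|T_1-\mu_1|+\alpha|T_2-\mu_2|+\beta|T_3-\mu_3|)$, evaluated at $x+\zeta$. The triangle inequality gives
\begin{equation}\label{eq:point}
\id_b(x;x+\zeta)-g(x+\zeta)\le C-\frac d4-\alpha|\mu_2|-\beta|\mu_3|+F+\log h .
\end{equation}
By \eqref{eq:T}, $\var T_2\le6S$. If $\beta>0$, then \eqref{eq:T} and \eqref{eq:A} also give
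\[
\var T_3\le\var T_1=4\mu_3+\sum_{k\in\cA}(4b_k\varrho_k^2+2b_k^2)\le4|\mu_3|+8W .
\]
Lemma~\ref{lem:exp} yields $\log\|h\|_{1,2}\le c_1(L+\beta^2|\mu_3|)$, where $c_1$ does not depend on $\kappa$. Fix $\kappa=\min\{\beta_0,1/c_1\}$. Then
\begin{equation}\label{eq:hnorm}
\log\|h\|_{1,2}\le c_1L+\beta|\mu_3| .
\end{equation}

\emph{Step 3: Conclusion.} Take $t=C-z\sqrt V+c_2L$. By \eqref{eq:point}, the probability in \eqref{eq:meta} is at most $\E\min\{1,he^{F-t'}\}$, where
\[
t'=-z\sqrt V+c_2L+\frac d4+\alpha|\mu_2|+\beta|\mu_3| .
\]
For large $c_2$, the bounds \eqref{eq:disp} and \eqref{eq:hnorm} allow us to apply Lemma~\ref{lem:pert} at $-z$. For every codeword, the probability is thus at most $1-\varepsilon-e^{-3L}(1+\frac32S)^{-1/2}$. Inserting this and \eqref{eq:mass} into \eqref{eq:meta} gives $M\le e^{t+O(L)}\sqrt W$. Hence $\log M^*(\varepsilon)\le R(z)+O(L)$. \hfill$\blacksquare$

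\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{sec:direct}

Following Gallager \cite[Ch.~7]{Gallager}, we condition Gaussian inputs on a thin energy shell. As in \cite{TT}, the logarithmic gain comes from a local bound on the pairwise error probability. A single shell distribution does not give the factor $\sqrt W$ in general. We therefore mix several of them, which move different amounts of energy into weak modes.

\emph{Step 1: Power allocations.} Put
\[
\cH=\{k:a_k\le\tfrac12\},\qquad S_4=\sum_k\varrho_k^4,\qquad U=1+\sum_kb_k\varrho_k^4 .
\]
Let $\cB$ consist of $\lceil W\rceil$ of the modes with $\frac12<a_k\le1+W^{-1/2}$, or of all of them if there are fewer. Write $m=|\cB|\le2W$. The definitions and $W\le1+N(W)$ give
\begin{equation}\label{eq:U}
\sum_{k\in\cH}b_k\le4(U-1),\qquad\sum_{k\notin\cH}\varrho_k^4\le2(U-1),\qquad W\le4U+m .
\end{equation}
Let $J=1+\lfloor\kappa_0\sqrt{\min\{m,S_4\}}\rfloor$. For $j\in\{0,\dots,J-1\}$, define
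\[
e_k=\begin{cases}\varrho_k^2+j/m,&k\in\cB,\\ \varrho_k^2,&k\notin\cB,\end{cases}
\qquad\sigma_k^2=\frac{e_k}{a_k},\qquad b_k'=\frac1{1+\sigma_k^2},\qquad p_k=1-b_k' .
\]
We suppress their dependence on $j$. Outside $\cB$ we have $b_k'=b_k$, and on $\cB$ we have $b_k/b_k'=1+jb_k/(ma_k)$. Since $j^2\le m$, it follows that
\begin{equation}\label{eq:alloc}
\begin{gathered}
b_k/2\le b_k'\le b_k,\qquad\varrho_k^2\le p_k\le e_k\le2,\qquad1\le a_k/b_k'\le3\ \text{ if }p_k>0,\\
\sum_k(e_k-p_k)^2\le1,\qquad S_4\le\sum_ke_k^2\le2S_4+2,\qquad\sum_{k\notin\cH}e_k^2\le4U .
\end{gathered}
\end{equation}
On $\cB$ we also have $b_k/a_k\ge1-W^{-1/2}$. With $\log(1+s)\ge s-s^2/2$ this gives
\begin{equation}\label{eq:Cj}
-\frac12\sum_k\log b_k'\ge C+\frac j2-\frac j{2\sqrt W}-\frac14\ge C+\frac j2-1 .
\end{equation}

Let $\xi_k=\sigma_k\gamma_k$, where $\gamma$ is standard Gaussian and independent of $\zeta$. Then $\sum_ka_k\xi_k^2=S+j+D$, with the form $D=\sum_ke_k(\gamma_k^2-1)$. On the event
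\[
\Omega_j=\{-j-\ell\le D\le-j\}
\]
the input $\xi$ is admissible. Lemma~\ref{lem:quant}(ii) and Lemma~\ref{lem:anti} show that
\begin{equation}\label{eq:cond}
\Pb(\Omega_j)\gtrsim(1+S_4)^{-1/2},\qquad\E[f\mid\Omega_j]\lesssim\|f\|_{1,2}
\end{equation}
for every locally Lipschitz $f(\gamma,\zeta)\ge0$.

\emph{Step 2: A local bound for a fixed output.} For an output $y$, put
\[
\omega_k=\min\{1,b_k'y_k^2\},\qquad A_1=\sum_kp_k\omega_k,\qquad A_2=\sum_kb_k'p_k^2\omega_k .
\]
We claim that, for all $y$ and $t$,
\begin{equation}\label{eq:local}
\Pb\big(\id_{b'}(\xi;y)\ge t,\ \Omega_j\big)\lesssim\frac{e^{-t}}{\sqrt{(1+A_1)(1+A_2)}},\qquad
\E\big[e^{\id_{b'}(\xi;y)}1_{\Omega_j}\big]\lesssim\frac1{\sqrt{1+A_2}} .
\end{equation}
Multiplying the distribution of $\xi$ by $e^{\id_{b'}(\cdot\,;y)}$ gives the posterior distribution. Under it, $\xi_k=p_ky_k+\sqrt{p_k}\,\tilde\gamma_k$ with $\tilde\gamma$ standard Gaussian. Let $|s_1|,|s_2|\le1$ and $\tau_k=s_2a_k/b_k'$. By \eqref{eq:idy}, the variable $s_1\id_{b'}(\xi;y)+s_2\sum_ka_k\xi_k^2$ equals a constant plus $\sum_k(l_k\tilde\gamma_k+q_k\tilde\gamma_k^2)$, where
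\[
l_k=\sqrt{p_k}\,b_k'y_kf_k,\qquad q_k=\tfrac12p_kg_k,\qquad f_k=s_1+2p_k\tau_k,\qquad g_k=2b_k'\tau_k-s_1 .
\]
Since $s_1=b_k'f_k-p_kg_k$ and $2\tau_k=f_k+g_k$, we obtain
\[
l_k^2+q_k^2\ge\tfrac14\omega_k\big(p_kb_k'f_k^2+p_k^2g_k^2\big)\gtrsim\omega_k\big(p_ks_1^2+b_k'p_k^2s_2^2\big).
\]
The $q_k$ are bounded by \eqref{eq:alloc}. Hence the joint posterior characteristic function of the information density and the energy has modulus
\[
\prod_k(1+4q_k^2)^{-1/4}\exp\Big(-\frac{l_k^2}{2(1+4q_k^2)}\Big)\le e^{-c(A_1s_1^2+A_2s_2^2)} .
\]
Esseen's concentration inequality \cite{Esseen} bounds the probability of a unit cube in dimension $r\le2$ by a constant times the integral of this modulus over $[-1,1]^r$. The case $r=1$, applied to the energy, gives the second bound in \eqref{eq:local}. For the first, write the probability as the posterior expectation of $e^{-\id_{b'}}1\{\id_{b'}\ge t\}1_{\Omega_j}$. Then apply the case $r=2$ on consecutive unit intervals of $\id_{b'}$.

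Now define
\[
h_j(y)=\sqrt{\frac{(1+S)\,U}{(1+A_1)(1+A_2)}} .
\]
For $y=\xi+\zeta$, without conditioning on $\Omega_j$, the variables $\sqrt{b_k'}\,y_k=\sqrt{p_k}\,\gamma_k+\sqrt{b_k'}\,\zeta_k$ are independent and standard Gaussian. Each $A_i$ is then a sum of independent variables in $[0,1]$, so $\Pb(A_i<\E A_i/2)\le e^{-\E A_i/8}$. By \eqref{eq:alloc}, $1+\E A_1\gtrsim1+S$ and $1+\E A_2\gtrsim U$. Moreover, the gradients in $(\gamma,\zeta)$ satisfy $|\nabla A_i|^2\le4A_i$. Consequently
\begin{equation}\label{eq:hj}
\E h_j(\xi+\zeta)^8\lesssim1,\qquad|\nabla h_j|\le h_j .
\end{equation}

\emph{Step 3: Good inputs.} Call $x=(\sigma_k\gamma_k)_k$ good if $\Omega_j$ holds and
\begin{equation}\label{eq:good}
\begin{gathered}
\Big|\sum_k(e_k-p_k)(\gamma_k^2-1)\Big|\le c,\qquad
\Big|\sum_kb_k'p_k(\gamma_k^2-1)\Big|\le c\sqrt{1+S},\\
\Big|\sum_{k\notin\cH}e_k(\gamma_k^2-1)\Big|\le c\sqrt U,\qquad
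\sum_{k\in\cH}b_k\gamma_k^2\le cU,\qquad
\E_\zeta\,h_j(x+\zeta)^4\le c .
\end{gathered}
\end{equation}
By \eqref{eq:U} and \eqref{eq:alloc}, the first four left sides have norms $\|\cdot\|_{1,2}$ of order at most $1$, $\sqrt{1+S}$, $\sqrt U$ and $U$. By \eqref{eq:hj}, $\|h_j(\xi+\zeta)^4\|_{1,2}\lesssim1$. For large $c$, \eqref{eq:cond} and Markov's inequality therefore show that $\xi$ is good with conditional probability at least $1/2$ given $\Omega_j$.

Let $T$ be the weighted output energy with weights $1\{k\in\cH\}$. Fix a good $x$. The first condition in \eqref{eq:good} gives
\[
\sum_k(b_k'x_k^2-p_k)=\sum_kp_k(\gamma_k^2-1)=D+O(1)=-j+O(1).
\]
By \eqref{eq:idx} and \eqref{eq:Cj},
\begin{equation}\label{eq:goodid}
\id_{b'}(x;x+\zeta)\ge C-O(1)+F,
\end{equation}
where $F$ is a form of variance $v=\sum_k(b_k'p_k\gamma_k^2+p_k^2/2)$. We have $0\le\sum_k(p_k-\varrho_k^2)\le j\le\sqrt S$. The second condition thus gives $v=V+O(\sqrt{1+S})$, and so $\sqrt v=\sqrt V+O(1)$.

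By \eqref{eq:T} and the third and fourth conditions, $T(x+\zeta)$ has mean $-j+O(\sqrt U)$ and variance $O(U)$. Lemma~\ref{lem:exp}, the fifth condition, \eqref{eq:hj} and the Cauchy--Schwarz inequality now show that, as a function of $\zeta$,
\begin{equation}\label{eq:goodh}
h=h_j(x+\zeta)\exp\Big(\frac{\beta_0|T(x+\zeta)+j|}{\sqrt U}\Big)\quad\text{satisfies}\quad\|h\|_{1,2}\lesssim1 .
\end{equation}

\emph{Step 4: Random coding.} Independently for each message, choose $j$ uniformly and then draw $\xi$ conditioned to be good for $j$. The decoder maximizes
\[
\met(j,x;y)=\id_{b'}(x;y)-\log h_j(y)-\frac{\beta_0|T(y)+j|}{\sqrt U} .
\]
Let $(\bar\jmath,\bar\xi)$ be one such random pair. By \eqref{eq:cond} and \eqref{eq:local}, for all $y$ and $t$,
\begin{align}
\Pb\big(\met(\bar\jmath,\bar\xi;y)\ge t\big)
&\lesssim e^{-t}\sqrt{\frac{1+S_4}{(1+S)U}}\;\frac1J\sum_{j=0}^{J-1}e^{-\beta_0|T(y)+j|/\sqrt U}\notag\\
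&\lesssim e^{-t}\sqrt{\frac{1+S_4}{(1+S)\max\{U,J^2\}}}\lesssim\frac{e^{-t}}{\sqrt W} .\label{eq:pair}
\end{align}
The last step uses $\max\{U,J^2\}\gtrsim\min\{W,1+S_4\}$, which follows from \eqref{eq:U}, together with $S_4\le S$ and $W\le1+S$.

We now apply the union bound conditionally on the transmitted pair and the output, as in \cite{PPV}, and count ties as errors. Take $M=\lceil e^{R(z)-c_3L}\rceil$. By \eqref{eq:goodid}--\eqref{eq:pair}, the error probability given the transmitted pair is at most
\[
\E\min\{1,he^{-F-t}\},\qquad t=z\sqrt V+c_3L-O(1).
\]
Since $\sqrt v=\sqrt V+O(1)$, Lemma~\ref{lem:pert} applied to $-F$ bounds this by $\Q(z)=\varepsilon$ when $c_3$ is large. Hence $\log M^*(\varepsilon)\ge R(z)-O(L)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}: Maximal Error Probability}

Only the lower bound requires proof. Plain expurgation would lose $\frac12\log(1+V)$. We avoid this loss by applying the upper bound to subcodes.

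Put $\delta=(1+V)^{-1/2}$. By Section~\ref{sec:direct}, there is a code of size $M\ge e^{R(z)-O(L)}$ with average error probability at most $\Q(z+\delta)$. For $s\ge0$, let $\phi(s)$ be the fraction of its codewords whose error probability is at most $\Q(z+s)$. If $\varepsilon_1,\dots,\varepsilon_M$ are the individual error probabilities, then
\begin{equation}\label{eq:exp}
\int_0^\infty\phi(s)\varphi(z+s)\,\mathrm ds=\frac1M\sum_i\big(\Q(z)-\varepsilon_i\big)_+\ge\Q(z)-\Q(z+\delta)\ge\delta e^{-2L}.
\end{equation}
The codewords counted by $\phi(s)$ form a code with error probability at most $\Q(z+s)$. By Section~\ref{sec:converse}, there is $c_1\ge1$ such that
\[
\phi(s)\le\exp\big(-s\sqrt V+c_1L+c_1s^2\big).
\]
Since $\phi$ is nonincreasing and at most one, $\phi(s)\le\phi(0)^{1/2}\phi(s)^{1/(4c_1)}$. Also $\varphi(z+s)\le e^{z^2/2-s^2/4}$. The integral in \eqref{eq:exp} is therefore at most $\phi(0)^{1/2}e^{O(L)}V^{-1/2}$. It is also at most $\phi(0)^{1/2}$, and hence at most $\phi(0)^{1/2}e^{O(L)}\delta$. Thus $\phi(0)\ge e^{-O(L)}$, and $M^*_{\max}(\varepsilon)\ge\phi(0)M\ge e^{R(z)-O(L)}$. \hfill$\blacksquare$

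\subsection{Proof of Theorem \ref{thm:peak}}

Take $z=0$ in Section~\ref{sec:converse}, and normalize $e^g\nu_b$ to a probability measure $\nu$. By Jensen's inequality, $\E\log h\le\log\|h\|_{1,2}$. Hence \eqref{eq:mass}, \eqref{eq:point} and \eqref{eq:hnorm} show that, for every admissible $x$, the relative entropy of $x+\zeta$ with respect to $\nu$ is
\[
\E\big[\id_b(x;x+\zeta)-g(x+\zeta)\big]+\log\int e^g\,\mathrm d\nu_b\le C+\frac12\log\frac W{1+S}+O(1).
\]
The mutual information is at most the average of this relative entropy, which proves the upper bound.

For the lower bound, use the pair $(\bar\jmath,\bar\xi)$ of Section~\ref{sec:direct}, with $\eta=\bar\xi+\zeta$. By \eqref{eq:goodid} and \eqref{eq:goodh}, $\E\,\met(\bar\jmath,\bar\xi;\eta)\ge C-O(1)$. We have $1+A_1\le1+S+j\lesssim1+S$. The second bound in \eqref{eq:local} and the computation in \eqref{eq:pair} therefore give, for every $y$,
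\[
\E\,e^{\met(\bar\jmath,\bar\xi;y)}\lesssim\sqrt{\frac{1+S_4}{\max\{U,J^2\}}}\lesssim\sqrt{\frac{1+S}W} .
\]
The Donsker--Varadhan inequality now yields
\[
I(\bar\xi;\eta)=I(\bar\jmath,\bar\xi;\eta)\ge\E\,\met(\bar\jmath,\bar\xi;\eta)-\log\sup_y\E\,e^{\met(\bar\jmath,\bar\xi;y)}
\ge C-\frac12\log\frac{1+S}W-O(1).
\]
This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:band}}\label{sec:band}

In this proof, constants may depend on $P$ and $\varepsilon$. After rescaling time, the gains $\lambda_k\in(0,1)$ are the eigenvalues of the kernel $\sin(\pi(s-t))/(\pi(s-t))$ on $[0,n]$ \cite[Ch.~8]{Gallager}. Landau and Widom \cite{LW} proved that, for each $t\in(0,1)$,
\begin{equation}\label{eq:LW}
\#\{k:\lambda_k>t\}=n+\frac{\log n}{\pi^2}\log\frac{1-t}t+o(\log n).
\end{equation}
The traces of the operator and its square give $\sum_k\lambda_k=n$ and
\[
\sum_k\lambda_k(1-\lambda_k)=\int_\R\min\{|s|,n\}\frac{\sin^2\pi s}{\pi^2s^2}\,\mathrm ds=\frac{\log n}{\pi^2}+O(1).
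\]
Hence the measures with mass $\pi^2\lambda_k(1-\lambda_k)/\log n$ at $\lambda_k$ converge weakly to Lebesgue measure on $[0,1]$. Let $f$ be Lipschitz on $[0,1]$ with $f(0)=0$. Apply this convergence to $(f(t)-tf(1))/(t(1-t))$, which is bounded and continuous on $(0,1)$. Integration by parts gives
\begin{equation}\label{eq:trace}
\sum_kf(\lambda_k)=nf(1)+\frac{\log n}{\pi^2}\int_0^1f'(t)\log\frac{1-t}t\,\mathrm dt+o(\log n).
\end{equation}

Put $\theta_0=1+P$ and $\cE(\vartheta)=\sum_k(\vartheta-1/\lambda_k)_+$. By \eqref{eq:trace}, $\cE(\theta_0)=nP+O(\log n)$. By \eqref{eq:LW}, the slope of $\cE(\cdot)$ on $[1+P/2,\infty)$ is at least $n/2$ for large $n$. The water level therefore satisfies $\theta=\theta_0+O(n^{-1}\log n)$.

Let $\psi(s)=\frac12(\log s-1+1/s)$ for $s\ge1$, and $\psi(s)=0$ otherwise. Define
\[
G(\vartheta)=\frac{nP}{2\vartheta}+\sum_k\psi(\vartheta\lambda_k).
\]
Then $C=G(\theta)$ and $G'(\vartheta)=(\cE(\vartheta)-nP)/(2\vartheta^2)$. It follows that $C=G(\theta_0)+O(n^{-1}\log^2n)$. Now use \eqref{eq:trace} with $f(t)=\psi(\theta_0t)$ and substitute $t=1/(1+s)$. This gives
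\[
C=\frac n2\log(1+P)+\chi(P)\log n+o(\log n).
\]

Next, $V=\frac12\sum_k(1-(\theta\lambda_k)^{-2})_+$. Replacing $\theta$ by $\theta_0$ changes this sum by at most $|\theta-\theta_0|\sum_k\lambda_k=O(\log n)$. By \eqref{eq:trace},
\[
V=\frac{nP(P+2)}{2(1+P)^2}+O(\log n).
\]
Finally, $\varrho_1^2\le1-1/\theta$, so Corollary~\ref{cor:special}(i) gives $\log W=\log n+O(1)$. Theorem~\ref{thm:main} completes the proof. \hfill$\blacksquare$

\section{Examples and Illustrations}\label{sec:examples}

First consider white noise with $P=n^s$ for a fixed real $s$. By Corollary~\ref{cor:special}(ii), the third-order term is
\[
\tfrac12(1-|s|)_+\log n+O(1).
\]
The familiar coefficient $\frac12$ occurs only at $s=0$. For $s\ge1$ the logarithmic term disappears, although $V$ has order $n$. Thus $W$ cannot be replaced by $1+V$ in \eqref{eq:main}.

For the ideal band-limited channel, the coefficient of $\log n$ takes the following values.
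\begin{center}
\begin{tabular}{c|cccc}
$P$ & $1$ & $10$ & $100$ & $1000$\\\hline
$\frac12+\chi(P)$ & $0.484$ & $0.507$ & $0.776$ & $1.327$
\end{tabular}
\end{center}
The defining integral shows that $\chi(P)<0$ for $P\le1$, and that $\chi(P)\sim(\log P)^2/(4\pi^2)$ as $P\to\infty$.

The quadratic growth of the error term in \eqref{eq:main} cannot be improved. Take white noise with $P=1$, and choose $\varepsilon$ so that $z=2C/\sqrt V$. Then $R(z)=-C+O(\log n)$, whereas $\log M^*(\varepsilon)\ge0$. Both $C$ and $z^2$ have order $n$.

\section{Summary of Contributions}\label{sec:summary}

For the Gaussian channels \eqref{eq:channel} without feedback, we determined the logarithm of the maximal code size through the third order, under both error criteria. The error bound depends only on the error probability. We did not evaluate the absolute constant in it.

If the canonical correlations stay away from one, they determine the code size at fixed error probability up to a bounded factor. In general one also needs the quantity $W$, which records the unused modes near the water level. The same quantity gives the capacity of an ellipsoid up to an additive constant. For the ideal band-limited channel, the formula yields an explicit logarithmic term whose coefficient varies with the signal-to-noise ratio.

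\end{document}
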